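# Shortest Prediction Sets for Missing Data under Multiply Robust Moment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets for an outcome that is missing at random. Coverage is required uniformly over all laws for which at least one of several propensity or outcome models is correct. Outcome models often specify only a conditional mean or a few conditional moments, and we determine what this costs in length.

We assume a known lower bound on the propensity score, atomless covariates, second-moment bounds, and continuous working models with compact parameter sets. We derive a lower bound on expected length that holds at every sample size. One procedure with finite-sample coverage attains it asymptotically at every such law.

Incorrect models cost nothing asymptotically, but a correct moment model can have a permanent cost. For symmetric continuous outcomes, listing a correct mean model forces the same length as having no model at all, even if a correct propensity model is also listed. For conditionally Gaussian outcomes, when the only correct moment model specifies the first $k$ moments, the optimal length is $1+\pi^2/(6k)+o(1/k)$ times the oracle length. These two results assume that the true propensity lies strictly between its lower bound and one. The second also assumes a conditional variance bounded away from zero.

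## 1 Introduction

A prediction set should contain a future outcome with a stated probability $\tau=1-\alpha$, and it should be as short as this allows. Both aims become harder when outcomes are missing. Suppose we observe $n$ independent copies of $(X,R,RY)$, where $X\in\mathbb R^d$, $Y\in\mathbb R$, and $R$ indicates that $Y$ was recorded. The outcome is missing at random (MAR) if $R$ and $Y$ are independent given $X$. The complete cases are then a biased sample, and the bias depends on the unknown propensity score $p(x)=P(R=1\mid X=x)$.

The usual response is to write down several working models and ask for a method that works if any one of them is right. This paper asks how short a prediction set with that guarantee can be, and how much an outcome model must get right in order to help.

### 1.1 Conformal Inference

Conformal prediction (Vovk et al., 2005) gives coverage at a fixed sample size, simultaneously over a large class of laws. Weighting extends it to a known propensity score (Tibshirani et al., 2019).

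Uniformity over the class is essential to the question studied here. At a single fixed law, the conditional distribution of $Y$ can be learned consistently with no working model at all (Stone, 1977). What working models add is a guarantee that does not depend on unknown smoothness (Robins and Ritov, 1997). We therefore require uniform coverage, either exactly or in the limit.

### 1.2 Multiple Robust Estimation

Han and Wang (2013), Han (2014), and Chan and Yam (2014) construct estimators that remain consistent when only one of several working models is correct. To estimate $E(Y)$, an outcome model need only describe $E(Y\mid X)$.

Tang et al. (2025) carry this programme over to conformal prediction. They state that their interval has asymptotically correct coverage and is asymptotically no longer than an interval calibrated with a single model. Their method is formulated with conditional densities. Their simulations and application specify only conditional means, and the simulations call an outcome model correct when its mean is correct.

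This raises a basic question. Can mean models, or richer moment models, support prediction sets that are both multiply robust and short? Our results concern all procedures with uniform coverage. They do not contradict statements made at one fixed law.

### 1.3 Related Works

Lei and Candès (2021) obtain doubly robust coverage from a propensity model and a conditional quantile model. Yang et al. (2024) and Qiu et al. (2023) use a model for the conditional distribution of a score, and Paul et al. (2025) treat coarsened data. In these works the outcome model describes the coverage event itself. Theorem 1 of Yang et al. (2024) treats the opposite extreme: with no model and no overlap bound, valid sets have infinite expected length. We find the exact optimal length for finite lists of moment restrictions, which lie between these extremes.

Several of our tools are borrowed.

- Hiding a latent variable in a fine partition of the covariate space is the device of Robins and Ritov (1997). Barber (2020) obtained an attainable distribution-free length bound in binary regression by a related argument.
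- Our ambiguity set is the marginal sensitivity model of Tan (2006) with added moment constraints. Its dual is analogous to those of Dorn and Guo (2023) and Dorn et al. (2025).
- Jin et al. (2023) construct prediction sets when such a sensitivity model is assumed, and Yang and Jin (2026) construct sets that cover several distributions. Here MAR holds exactly, and the ambiguity set is forced by the coverage requirement.
- Clipped least favourable densities go back to Huber (1965).
- For the $k$-moment result we use an extremal function of Vaaler (1985). Smoothing by band-limited functions before polynomial approximation appears in Diakonikolas et al. (2010).

### 1.4 Summary

Under the conditions of Section 3, we prove the following.

- **An exact length bound.** Every exactly multiply robust set has expected length at least $L^*(P)$, the value of an explicit linear programme. One procedure has finite-sample coverage and attains $L^*(P)$ in the limit.
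- **A criterion for oracle length.** The bound equals the oracle length if and only if every correct moment model determines the conditional coverage of the oracle set. For an everywhere positive outcome density, no finite list of continuous restrictions does so.
- **The value of a mean model.** For symmetric outcomes, a correct mean model gives the same bound as no model. Adding it to a correct propensity model can strictly lengthen the best valid set, while adding an incorrect one cannot.
- **The value of $k$ moments.** For Gaussian outcomes, when the only correct moment model specifies the first $k$ moments, the relative excess length is asymptotic to $\pi^2/(6k)$. With constant variance, intervals that converge to a fixed width about the mean pay at least order $k^{-1/2}$.

Section 2 defines the bound and the procedure. Section 3 states the results, and Section 4 evaluates an example. All proofs are in the Supplementary Materials.

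## 2 Methodology

### 2.1 Working Models and the Length Bound

Fix $\alpha,\eta\in(0,1)$ and a finite list of working models. Each has a parameter $\theta$ in its own compact Euclidean set and is jointly Borel in its arguments. There are three types.

- **Propensity models** give functions $p_\theta(x)\in[\eta,1]$ and assert that $p=p_\theta$.
- **Distribution models** give kernels $F_\theta(dy\mid x)$ and assert that $Y\mid X\sim F_\theta(\cdot\mid X)$.
- **Moment models** give finite vectors $g_\theta(x,y)$ and assert that $E\{g_\theta(X,Y)\mid X\}=0$.

A mean model has $g_\theta=y-\mu_\theta(x)$. Models for variances, higher moments and quantiles are also moment models. A *candidate* is a model together with a parameter value. A model is *correct* if the assertion of one of its candidates holds almost surely.

Let $G(x,y)$ bound the Euclidean norm of every $g_\theta$ in the list, and fix $M<\infty$. Let $\mathcal M$ be the class of MAR laws such that

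$$
p(X)\ge\eta,\qquad E(RG^2)\le M,\qquad\text{at least one working model is correct.}
$$

Some integrability bound is needed, since otherwise an undetectably small mass far in the tail can move a mean anywhere (Bahadur and Savage, 1956).

**Definition 2.1.** A possibly randomized set $\hat C_n$ is *exactly multiply robust* if

$$
\inf_{P\in\mathcal M}P\{Y_{n+1}\in\hat C_n(X_{n+1})\}\ge\tau ,
$$

where $(X_{n+1},Y_{n+1})$ is a new draw from the full population. A sequence of sets is *asymptotically multiply robust* if the lower limit of this infimum is at least $\tau$.

A *rule* is a measurable function $c(x,y)\in[0,1]$, read as the probability of including $y$ in the set at $x$. Its length is $\ell(c)=E\int c(X,y)\,dy$. The *oracle length* is

$$
L_0(P)=\inf\{\ell(c):E\,c(X,Y)\ge\tau\}.
$$

For a moment candidate $g$ that is correct under $P$, put

$$
\mathcal W_g=\bigl\{w(x,y):\ 1\le w\le1/\eta,\quad E(pw\mid X)=1,\quad E(wg\mid X)=0\bigr\}.
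$$

These are the reweightings of the complete cases that preserve both the covariate law and the moment restriction. They may depend on $y$. Let $\mathcal W(P)$ be the union of $\{1/p\}$ and the sets $\mathcal W_g$ over all correct moment candidates.

**Definition 2.2 (Length bound).** Set

$$
V(c)=\inf_{w\in\mathcal W(P)}E(pwc),\qquad L^*(P)=\inf\{\ell(c):V(c)\ge\tau\}.
\tag{1}
$$

### 2.2 Calibration by Certificates

We attach to each candidate a statistic whose mean is a lower bound on coverage when that candidate is correct. Write $\rho(v)=\min(v,v/\eta)$ and $F_\theta c(x)=\int c(x,y)F_\theta(dy\mid x)$. For the three types of model, define the *certificate* $\Psi_\theta(c,\lambda)$ by

$$
\begin{aligned}
\text{propensity:}\quad& Rc(X,Y)/p_\theta(X)+\gamma(X)\{R-p_\theta(X)\},\\
\text{distribution:}\quad& F_\theta c(X)+R\{\gamma(X,Y)-F_\theta\gamma(X)\},\\
\text{moment:}\quad& a(X)+R\,\rho\{c(X,Y)-a(X)-\beta(X)^\top g_\theta\}+R\,\gamma(X)^\top g_\theta .
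\end{aligned}
$$

The multiplier $\lambda$ is $\gamma$ in the first two cases and $(a,\beta,\gamma)$ in the third. All three statistics are observable.

A *step function* is a finite rational combination of indicators of bounded half-open dyadic boxes. Step functions are countable, and they are dense in $L^1$ of every locally finite Borel measure.

**Proposition 2.3.** Let $P\in\mathcal M$ and let $c$ be a rule. The supremum of $E\Psi_\theta(c,\lambda)$ over step multipliers equals

1. $+\infty$ for an incorrect candidate;
2. $Ec$ for a correct propensity or distribution candidate;
3. $\inf_{w\in\mathcal W_g}E(pwc)$, which is at most $Ec$, for a correct moment candidate $g$.

Incorrect candidates therefore impose no constraint in the limit, and no model selection step is needed.

List all step rules as $c_1,c_2,\dots$. For each model, list all step multipliers as $\lambda_1,\lambda_2,\dots$. By allowing repetitions, arrange that $c_i$ vanishes for $|y|>i$ and that each of $a,\beta,\gamma$ in $\lambda_i$ has norm at most $i$ everywhere. Write $\mathbb P_n$ for the sample average.

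**Algorithm 1: Certified multiply robust prediction**

*Input:* the data, the working models, and $\alpha,\eta,M$.

1. Set $N=\lceil n^{1/6}\rceil$ and $\Delta_n=4N^2(1+\sqrt M)/(\eta\sqrt n)$. If $\Delta_n>\alpha$, return $\mathbb R$.
2. Call $c_i$, $i\le N$, *certified* if every candidate of every model satisfies
$$\max_{l\le N}\mathbb P_n\Psi_\theta(c_i,\lambda_l)\ge\tau+\Delta_n .$$
3. Let $\hat c$ be the first certified rule that minimizes $\ell_n(c)=\mathbb P_n\int c(X,y)\,dy$ among certified rules. If there is none, let $\hat c=1\{|y|\le T_n\}$, where $T_n=\max_{i\le n}R_i|Y_i|$.
4. Draw an independent uniform variable $U$ and return $\hat C_n(x)=\{y:\hat c(x,y)>U\}$.

**Remark 2.4 (Computation).** The algorithm shows that the bound is attainable. Its lists and constants are not tuned for practical sample sizes.

## 3 Theoretical Results

### 3.1 Coverage and Optimal Length

Throughout, $P\in\mathcal M$. The following conditions concern only the law at which length is evaluated. They do not restrict the class over which coverage holds.

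**(C1)** (*Atomless covariates*) The law of $X$ has no atoms, and $E(RG^2)<M$.

**(C2)** (*Continuity*) $E(Y^2)<\infty$. For each model, each parameter value and each bounded interval $I$, the relevant quantity $p_\theta(X)$, $F_\theta(I\mid X)$ or $g_\theta(X,Y)$ is almost surely continuous in $\theta$ at that value.

**(C3)** (*Continuous outcome*) $Y$ has a conditional density $f(y\mid x)$, the variable $f(Y\mid X)$ has no atoms, and $\eta<p(X)<1$ almost surely.

One continuous covariate makes the law of $X$ atomless. Condition (C2) allows quantile models when the outcome is continuous. No parameter needs to be identified.

**Theorem 3.1 (Finite-sample coverage).** Algorithm 1 is exactly multiply robust for every $n$.

**Theorem 3.2 (Exact length bound).** Assume (C1).

(a) For every $n$, every exactly multiply robust set satisfies
$$E_P|\hat C_n(X_{n+1})|\ge L^*(P).$$
Every asymptotically multiply robust sequence satisfies $\liminf_n E_P|\hat C_n(X_{n+1})|\ge L^*(P)$.

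(b) If (C2) also holds, Algorithm 1 satisfies $E_P|\hat C_n(X_{n+1})|\to L^*(P)$.

This is stronger than a minimax statement. No valid procedure beats the bound at any law satisfying (C1), and a single procedure attains it at every law satisfying (C1) and (C2).

### 3.2 Length under Correct Moment Models

Under (C3), the Neyman–Pearson lemma shows that $L_0$ is attained by $C^*=\{(x,y):f(y\mid x)\ge t\}$, where $P(C^*)=\tau$; compare Sadinle et al. (2019).

**Theorem 3.3 (Criterion for oracle length).** Assume (C3). Then $L^*(P)=L_0(P)$ if and only if, for every correct moment candidate $g$, there are measurable $a$ and $\beta$ with

$$
1_{C^*}(X,Y)=a(X)+\beta(X)^\top g(X,Y)\quad\text{almost surely.}
\tag{2}
$$

In particular, $L^*(P)>L_0(P)$ if $f>0$ everywhere and some correct moment candidate is continuous in $y$.

Lists made only of propensity and distribution models thus allow the oracle length. Suitable quantile models do too. With independent, symmetric and strictly unimodal errors, a correct model for the $\alpha/2$ and $1-\alpha/2$ conditional quantiles satisfies (2).

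We next evaluate the bound for mean models. Under (C3), define the flattened density

$$
f^\dagger(y\mid x)=\operatorname{median}\bigl\{p(x)f(y\mid x),\ \kappa(x),\ p(x)f(y\mid x)/\eta\bigr\},
\tag{3}
$$

where $\kappa(x)>0$ makes it integrate to one. Let $L^\dagger(P)$ be the oracle length when $f$ is replaced by $f^\dagger$.

**Theorem 3.4 (Mean models).** Assume (C3).

(a) For every list, $L^*(P)\le L^\dagger(P)$. Equality holds for the vacuous model $g\equiv0$, which is correct under every law.

(b) Suppose each $f(\cdot\mid x)$ is symmetric about its mean, and the list contains a correct model for the mean alone. Then $L^*(P)=L^\dagger(P)$, whatever else is in the list.

(c) If $f>0$ everywhere and $P(R=1)<\tau$, then $L^\dagger(P)\to\infty$ as $\eta\downarrow0$.

Consider a Gaussian linear regression satisfying (C1)–(C3), and a list containing one correct propensity model. The oracle length is attainable. It stays attainable after adding incorrect mean models. After adding the correct mean model, the best length rises to $L^\dagger>L_0$.

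The reason is that data can refute an incorrect mean model. They cannot rule out that the correct mean model is the *only* correct model, with the propensity and the error spread varying together on a fine scale.

Higher moments reduce the cost, and the rate has an exact constant.

**Theorem 3.5 (Models for $k$ moments).** Let $Y\mid X\sim N\{\mu(X),\sigma^2(X)\}$, with $\sigma$ bounded away from zero and $\eta<p(X)<1$ almost surely. Let $L_k$ be the bound (1) when the only correct moment restriction is

$$
g(x,y)=\bigl(y^j-E(Y^j\mid X=x)\bigr)_{1\le j\le k}.
$$

Then, as $k\to\infty$,

$$
\frac{L_k}{L_0}=1+\frac{\pi^2}{6k}+o(1/k).
$$

The constant does not depend on $\alpha$, $\eta$, $p$, $\mu$, $\sigma$ or the covariate law, although the remainder may. As always we take $P\in\mathcal M$, and $G$ and $M$ may change with $k$. The rules we construct have randomized endpoints. The usual fixed-width form cannot reach this rate.

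**Proposition 3.6 (Fixed-width intervals).** In Theorem 3.5, let $\sigma$ be constant and assume (C1). For each $k$, let $[\hat\mu(x)-\hat q,\hat\mu(x)+\hat q]$ be asymptotically multiply robust. Suppose $\hat\mu(X_{n+1})-\mu(X_{n+1})\to0$ and $\hat q\to q_k$ in probability under $P$, where $q_k$ is a constant. Then

$$
\liminf_{k\to\infty}\sqrt k\,(2q_k-L_0)>0 .
$$

**Remark 3.7 (Scope).** The lower bound uses laws that vary rapidly in $x$, which the working models permit. Imposing quantitative smoothness, or independence of the errors from $X$, gives a smaller class and a different problem. We do not claim a rate of convergence in Theorem 3.2(b).

## 4 Numerical Results

We evaluate Theorem 3.4 directly; no simulation is involved. Take standard Gaussian errors, $p\equiv1/2$ and $\alpha=0.1$.

For $\eta=0.25$, $0.10$ and $0.05$, the flat part of (3) ends at about $1.5$, $2.2$ and $2.5$ from the mean. In each case the optimal endpoint lies beyond it, where $f^\dagger=f/(2\eta)$. Hence $L^\dagger=2\Phi^{-1}(1-\alpha\eta)$.

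**Table 1.** Optimal limiting expected length.

| Working models | $\eta=0.25$ | $\eta=0.10$ | $\eta=0.05$ |
|---|---|---|---|
| Correct propensity | 3.29 | 3.29 | 3.29 |
| Correct propensity, incorrect mean | 3.29 | 3.29 | 3.29 |
| Correct propensity, correct 5% and 95% quantile pair | 3.29 | 3.29 | 3.29 |
| Correct propensity, correct mean | 3.92 | 4.65 | 5.15 |
| No model | 3.92 | 4.65 | 5.15 |

## Supplementary Materials

### S1 Preliminaries

Write $L^*(\tau')$ for the bound at level $\tau'$. Since $V$ is concave, $L^*(\cdot)$ is convex. It is finite on $[0,1)$, because $V(1\{|y|\le B\})\ge1-P(|Y|>B)/\eta$. It is therefore continuous on $(0,1)$. We also have

$$
|V(c)-V(c')|\le\eta^{-1}E|c-c'|.
\tag{4}
$$

Suppose $f$ exists, and let $C_{t'}=\{f\ge t'\}$ for $t'>0$. Every rule of finite length satisfies

$$
t'\ell(c)-Ec=t'\ell(1_{C_{t'}})-P(C_{t'})+E\int|c-1_{C_{t'}}|\,|f-t'|\,dy .
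\tag{5}
$$

In particular, $1_{C_{t'}}$ minimizes the left side.

### S2 Proof of Proposition 2.3

The term containing $\gamma$ has mean zero for a correct candidate. For an incorrect candidate, its mean is integration of $\gamma$ against a nonzero finite signed or vector measure. It is then positive for some step function, and integer multiples of that function prove part 1. Part 2 follows from MAR.

For a correct moment candidate $g$, the definition of $\rho$ gives

$$
E\Psi=\min_{1\le w\le1/\eta}\bigl[E(pwc)+E\{a(1-pw)\}-E(pw\,\beta^\top g)\bigr].
$$

The set of such $w$ is convex and weak-star compact in $L^\infty(P)$. The bracket is affine and weak-star continuous in $w$, and affine and continuous in bounded $(a,\beta)$. The minimax theorem (Sion, 1958) lets us exchange the minimum with the supremum over bounded $(a,\beta)$. That supremum is $E(pwc)$ for $w\in\mathcal W_g$, and $+\infty$ otherwise.

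The mean $E\Psi$ is continuous in $(a,\beta)$ in $L^1$ of the finite measure $E(1+RG\mid X=x)P_X(dx)$. Step multipliers therefore give the same supremum. Finally, $1/p\in\mathcal W_g$, so the infimum is at most $Ec$. ∎

### S3 Proof of Theorem 3.1

We may assume $\Delta_n\le\alpha$. Fix $P\in\mathcal M$ and one correct candidate $\theta$. For $i,l\le N$ we have $|\Psi_\theta(c_i,\lambda_l)|\le3N(1+RG)/\eta$. Put

$$
Z=\max_{i,l\le N}|(\mathbb P_n-E)\Psi_\theta(c_i,\lambda_l)|.
$$

Bounding $Z^2$ by the sum of the $N^2$ squares gives $EZ\le3N^2(1+\sqrt M)/(\eta\sqrt n)$.

Let $D=P(|Y_{n+1}|>T_n\mid\text{data})$. By $p\ge\eta$ and exchangeability,

$$
ED\le\eta^{-1}P(R_{n+1}|Y_{n+1}|>T_n)\le\frac1{\eta(n+1)} .
$$

If a rule is certified, Proposition 2.3 shows that its coverage is at least $\tau+\Delta_n-Z$. If none is certified, the coverage given the data is $1-D\ge\tau+\Delta_n-D$. The marginal coverage is thus at least $\tau+\Delta_n-EZ-ED\ge\tau$. ∎

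### S4 Proof of Theorem 3.2

**Lemma S1.** Assume (C1), and let $\hat C_n$ have coverage at least $\tau'$ throughout $\mathcal M$. Put $\bar c_n(x,y)=P\{y\in\hat C_n(x)\}$, with the data drawn from $P$. Then $V(\bar c_n)\ge\tau'$.

*Proof.* For $w=1/p$, the inequality $E(pw\bar c_n)\ge\tau'$ is coverage under $P$. Now fix a correct $g$ and $w\in\mathcal W_g$. Let $F$ be the conditional law of $Y$.

*Step 1: two latent types.* Write $w=1-v+v/\eta$ with $v(x,y)\in[0,1]$, and set $\bar v(x)=E(v\mid X=x)$. Define

$$
F_1=\frac{vF}{\bar v},\qquad F_0=\frac{(1-v)F}{1-\bar v},\qquad r=\frac{p\bar v}{\eta},
$$

using $F$ where a denominator vanishes. The constraint $E(pw\mid X)=1$ gives $1-r=p(1-\bar v)$, so $r\in[0,1]$. Since $E(g\mid X)=E(wg\mid X)=0$, we have $E(vg\mid X)=0$. Both $F_0$ and $F_1$ therefore satisfy the moment restriction.

Give type 1 the outcome law $F_1$ and propensity $\eta$. Give type 0 the outcome law $F_0$ and propensity $1$. Then

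$$
r\eta F_1+(1-r)F_0=pF,\qquad rF_1+(1-r)F_0=pwF .
\tag{6}
$$

Drawing type 1 with probability $r(x)$ thus reproduces the observed-data law of $P$, while the full outcome has conditional law $pwF$.

*Step 2: making the type a function of $x$.* Partition the covariate space into $m$ cells of probability $1/m$. Draw independent uniform variables $\xi_1,\dots,\xi_m$. A point $x$ in cell $j$ is assigned type 1 if $\xi_j\le r(x)$, and type 0 otherwise. For each fixed $\xi$ this defines a MAR law $P_\xi$. It has covariate law $P_X$, its propensity is at least $\eta$, and $g$ is correct under it.

We check the moment bound. Let $A(x)$ be the larger of the two type-specific conditional means of $RG^2$. It is finite almost surely. Split $E_{P_\xi}(RG^2)$ according to whether $A\le T$. As a function of $\xi$, the first part has mean at most $E_P(RG^2)<M$ and variance at most $T^2/m$. The second is nonnegative, with mean $E_P(RG^2;A>T)$. This mean does not depend on $m$ and vanishes as $T\to\infty$. Hence $P_\xi\in\mathcal M$ with probability tending to one as $m\to\infty$.

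*Step 3: averaging.* The covariates $X_1,\dots,X_{n+1}$ lie in distinct cells except with probability at most $(n+1)^2/m$. Given covariates in distinct cells, their types are independent when $\xi$ is averaged out. By (6), the average coverage under $P_\xi$ is within $(n+1)^2/m$ of $E(pw\bar c_n)$. Letting $m\to\infty$ gives $E(pw\bar c_n)\ge\tau'$. ∎

**Part (a).** By Fubini's theorem, $E_P|\hat C_n(X_{n+1})|=\ell(\bar c_n)$. Lemma S1 bounds this below by $L^*(\tau')$. Take $\tau'=\tau$ for the exact claim. For the asymptotic claim, take $\tau'=\tau-o(1)$ and use continuity of $L^*(\cdot)$.

**Part (b).** Fix $\varepsilon>0$. By continuity of $L^*(\cdot)$, some rule has $V(c)>\tau$ and $\ell(c)<L^*+\varepsilon$. Approximate it in $L^1$ of the sum of the law of $(X,Y)$ and $P_X\otimes\mathrm{Leb}$. By (4), there are a step rule $c_i$ and $\delta>0$ with

$$
V(c_i)>\tau+\delta,\qquad \ell(c_i)<L^*+\varepsilon .
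$$

By Proposition 2.3, every candidate $\theta$, correct or not, has a step multiplier with $E\Psi_\theta(c_i,\lambda)>\tau+\delta$. By (C2) and dominated convergence, $\theta$ has an open neighbourhood $O$ such that

$$
E\inf_{\theta'\in O}\Psi_{\theta'}(c_i,\lambda)>\tau+\delta .
$$

Finitely many such neighbourhoods cover the parameter sets. The corresponding infima are square integrable. Since $N\to\infty$ and $\Delta_n\to0$, Chebyshev's inequality shows that $c_i$ is certified outside an event of probability $O(1/n)$.

When $c_i$ is certified,

$$
\ell(\hat c)\le\ell(c_i)+2\max_{j\le N}|\ell_n(c_j)-\ell(c_j)|,
$$

and the maximum has mean at most $2N^{3/2}/\sqrt n\to0$. Otherwise $\ell(\hat c)\le2N+2T_n$. As $E(Y^2)<\infty$, we have $E(T_n^2)=o(n)$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expected length. The upper limit is thus at most $L^*+\varepsilon$. Theorem 3.1 and part (a) give the matching lower bound. ∎

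### S5 Proof of Theorem 3.3

If (2) holds, every $w\in\mathcal W_g$ has $E(pw1_{C^*}\mid X)=a(X)=P(C^*\mid X)$. When this is true of all correct moment candidates, $V(1_{C^*})=\tau$ and $L^*=L_0$.

Conversely, suppose $V(c_j)\ge\tau$ and $\ell(c_j)\to L_0$. Since $Ec_j\ge\tau$, identity (5) gives

$$
E\int|c_j-1_{C^*}|\,|f-t|\,dy\to0 .
$$

For each $\delta>0$, it follows that $c_j\to1_{C^*}$ in $L^1(P)$ on $\{|f-t|\ge\delta f\}$. The complement has probability tending to zero with $\delta$. So $E|c_j-1_{C^*}|\to0$, and (4) gives $V(1_{C^*})\ge\tau$.

Fix a correct $g$ and put $\bar g=(1,g^\top)^\top$. Conditionally on $X$, regress $1_{C^*}$ on $\bar g$ by least squares with weight $1/|\bar g|$. The generalized inverse gives a measurable coefficient $\gamma(X)$. The residual $e=1_{C^*}-\gamma^\top\bar g$ satisfies

$$
E\bigl(e\,\bar g/|\bar g|\ \big|\ X\bigr)=0,\qquad |e|/|\bar g|\le1+|\gamma| .
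$$

Set

$$
\epsilon(X)=\frac{\min(1/p-1,\ 1/\eta-1/p)}{1+|\gamma|}>0,\qquad w=\frac1p-\frac{\epsilon e}{|\bar g|}.
$$

Then $w\in\mathcal W_g$, and orthogonality gives $E(pw1_{C^*})=\tau-E(p\epsilon e^2/|\bar g|)$. Thus $e=0$ almost surely, which is (2).

For the last assertion, the section of $C^*$ has positive finite length on a set of $x$ of positive probability. The indicator of such a section cannot agree almost everywhere on $\mathbb R$ with a continuous function. ∎

### S6 Proof of Theorem 3.4

As $\kappa$ increases from $0$ to $\infty$, the integral of (3) increases continuously from $p(x)<1$ to $p(x)/\eta>1$. Take $\kappa(x)$ to be the smallest value that gives integral one. Write $\mathcal W_0$ for the weight set of $g\equiv0$. The weight $w^\dagger=f^\dagger/(pf)$ belongs to it.

By the Neyman–Pearson lemma, $L^\dagger$ is attained by a rule $c=\psi(f^\dagger)$ with $\psi$ nondecreasing. Let $w\in\mathcal W_0$ and $q=pwf$. Where $f^\dagger>\kappa$, we have $f^\dagger=pf\le q$. Where $f^\dagger<\kappa$, we have $f^\dagger=pf/\eta\ge q$. Therefore

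$$
(q-f^\dagger)\{\psi(f^\dagger)-\psi(\kappa)\}\ge0 .
$$

Both densities integrate to one in $y$, so $E(pwc)\ge E(pw^\dagger c)=\tau$. Since $\mathcal W(P)\subseteq\mathcal W_0$, this proves $L^*\le L^\dagger$.

The reverse inequality holds whenever $w^\dagger\in\mathcal W(P)$, which completes (a). In (b), $f^\dagger$ is symmetric about the same point as $f$ and is at most $f/\eta$. It has the same mean, so $w^\dagger\in\mathcal W(P)$.

For (c), note that $\int\min(\kappa,pf/\eta)\,dy\le1$. As $f>0$, this forces $\kappa(x)\to0$ when $\eta\downarrow0$. Also $f^\dagger\le pf+\kappa$. For every $\delta>0$ we obtain

$$
\tau\le P(R=1)+P\{\kappa(X)>\delta\}+\delta L^\dagger .
$$

Let $\eta\downarrow0$ and then $\delta\downarrow0$. ∎

### S7 Three Approximation Lemmas

Let $\phi$ be the standard normal density, and let $\mathcal P_k$ be the polynomials of degree at most $k$. The first two lemmas show that $k$ Gaussian moments detect frequencies below $\sqrt{2k}$ and miss those above it.

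**Lemma S2 (High frequencies).** Fix $\varepsilon>0$ and a real $B\in C_c^\infty(\mathbb R)$. For all large $k$, all $\nu\ge(1+\varepsilon)\sqrt{2k}$ and every phase $\vartheta$, there is a function $r$ with $\|r\|_\infty\le Ck^{-5/4}$ such that

$$
\int\{B(u)\cos(\nu u+\vartheta)-r(u)\}S(u)\phi(u)\,du=0\qquad(S\in\mathcal P_k).
$$

The constant $C$ depends only on $B$ and $\varepsilon$.

*Proof.* Let $\mathcal H=-d^2/du^2+u^2$. The function $\psi=S\phi$ lies in the span of the Hermite eigenfunctions of $\mathcal H$ with eigenvalues $1,3,\dots,2k+1$. We have

$$
(\mathcal H-\nu^2)(Be^{i\nu u})=(-B''-2i\nu B'+u^2B)e^{i\nu u}.
$$

Applying this three times gives $\|(\mathcal H-\nu^2)^3(Be^{i\nu u})\|_2\le C\nu^3$. By self-adjointness,

$$
\Bigl|\int Be^{i\nu u}\psi\Bigr|\le\frac{C\nu^3}{(\nu^2-2k-1)^3}\|\psi\|_2\le Ck^{-3/2}\|\psi\|_2 .
$$

The inequalities $\|\psi'\|_2^2\le(2k+1)\|\psi\|_2^2$, $\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2$ and $\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_\infty$ give $\|\psi\|_2\le(2k+1)^{1/4}\|\psi\|_1$.

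So the functional $S\mapsto\int B\cos(\nu u+\vartheta)S\phi$ has norm at most $Ck^{-5/4}$ on $\mathcal P_k\subset L^1(\phi)$. A Hahn–Banach extension is represented by the required $r$. ∎

**Lemma S3 (Low frequencies).** Fix $\varepsilon\in(0,1)$. There are $C,C'>0$ such that every integrable entire function $b$ of exponential type at most $\omega=(1-\varepsilon)\sqrt{2k}$ satisfies

$$
\inf_{S\in\mathcal P_k}\int|b-S|\phi\le C\|b\|_1\sqrt k\,e^{-C'k}.
$$

*Proof.* Let $\phi_v$ be the centred normal density with variance $v=1/\{2(1-\varepsilon)\}$. Since $v>1/2$, we have $\int\phi^2/\phi_v<\infty$. The $L^2(\phi_v)$ norm therefore dominates the $L^1(\phi)$ norm up to a constant.

By the Hermite generating function, the squared $L^2(\phi_v)$ distance from $e^{i\nu u}$ to $\mathcal P_k$ is $P\{\mathrm{Poisson}(v\nu^2)>k\}$. For $|\nu|\le\omega$, the Poisson mean is at most $(1-\varepsilon)k$, so this probability is exponentially small.

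By the Paley–Wiener theorem, $b(u)=\int_{-\omega}^{\omega}\tilde b(\nu)e^{i\nu u}d\nu$ with $|\tilde b|\le\|b\|_1/(2\pi)$. Integrating the polynomial projections of $e^{i\nu u}$ against $\tilde b$ proves the claim. ∎

Vaaler (1985) studied the odd entire function of exponential type $2\pi$

$$
H(v)=\Bigl(\frac{\sin\pi v}{\pi}\Bigr)^2\Bigl\{\sum_{j\ne0}\frac{\operatorname{sgn}j}{(v-j)^2}+\frac2v\Bigr\}.
$$

Put $e(v)=|\operatorname{sgn}v-H(v)|$. We verify the properties we need.

**Lemma S4.** For $v>0$, we have $0\le1-H(v)\le\min(1,v^{-3})$. Moreover, $\int|v|e(v)\,dv=1/6$.

*Proof.* The identity $\sum_j(v-j)^{-2}=(\pi/\sin\pi v)^2$ gives, for $v>0$,

$$
\begin{aligned}
1-H(v)&=\Bigl(\frac{\sin\pi v}{\pi}\Bigr)^2\Bigl\{\frac1{v^2}+2\sum_{j\ge1}\frac1{(v+j)^2}-\frac2v\Bigr\}\\
&=\Bigl(\frac{\sin\pi v}{\pi}\Bigr)^2\int_0^\infty\exp(-rv)\{r\coth(r/2)-2\}\,dr .
\end{aligned}
$$

The first claim follows from $0\le r\coth(r/2)-2\le\min(r,r^2/6)$.

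The function $|v|e(v)=|v|-vH(v)$ is continuous, is $O(v^{-2})$, and vanishes at the integers. With Fourier kernel $\exp(-2\pi iv\xi)$, the transform of $vH(v)$ is supported in $[-1,1]$. For $|\xi|>1$, the transform of $|v|e(v)$ therefore equals that of $|v|$, namely $-1/(2\pi^2\xi^2)$. By continuity this also holds at $|\xi|=1$. Poisson summation gives

$$
0=\int|v|e(v)\,dv-\sum_{j\ne0}\frac1{2\pi^2j^2}=\int|v|e(v)\,dv-\frac16 .\qquad∎
$$

### S8 Proof of Theorem 3.5

At each $x$, use the standardized outcome $u=(y-\mu(x))/\sigma(x)$ and put $s=t\sigma(x)$. If $s<\phi(0)$, the oracle set is $[-z,z]$ with $\phi(z)=s$. Otherwise put $z=0$. Then

$$
tL_0=E(2zs).
\tag{7}
$$

Call a density $q$ *admissible at $x$* if $p(x)\le q/\phi\le p(x)/\eta$ and $q$ has the same first $k$ moments as $\phi$. The weights in $\mathcal W_g$ correspond to measurable families of admissible densities $q=pw\phi$.

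**Lower bound.** Choose rules $c_k$ with $V(c_k)\ge\tau$ and $\ell(c_k)\le L_k+k^{-2}$. By Proposition 2.3, choose certificates with $E\Psi_k\ge\tau-k^{-2}$. Put $\Gamma_k(x)=E(\Psi_k\mid X=x)$. The definition of $\rho$ gives $\Gamma_k(x)\le\int c_kq\,du$ for every $q$ admissible at $x$. Define

$$
D_k(x)=s\int c_k\,du-\Gamma_k(x)+\int_{-z}^{z}(\phi-s)\,du .
$$

Taking $q=\phi$ shows that $D_k\ge0$. Taking expectations gives

$$
ED_k\le t(L_k-L_0)+O(k^{-2}).
\tag{8}
$$

Fix $x$ with $z>0$, an integer $m\ge2$ and $\varepsilon>0$. Set $\omega=(1+\varepsilon)\sqrt{2k}$. Let

$$
K_m(v)=1+2\sum_{j=1}^m(1-j/m)\cos(jv)\in[0,m]
$$

be the Fejér kernel. Choose $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi(z)=1$, and put

$$
\delta(u)=\chi(|u|)\{\phi(u)-s\}\bigl[K_m\{\omega(|u|-z)\}-1\bigr].
$$

Since $\phi(z)=s$, we can take the support of $\chi$ so small that

$$
|\delta/\phi|\le\tfrac12\min\{1-p(x),\ p(x)/\eta-1\}\quad\text{for all }k .
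$$

Apply Lemma S2 to each cosine on each half-line. This gives $r_k$ with $\|r_k\|_\infty=o(1/k)$ such that $q=\phi+\delta-r_k\phi$ has mass one and the required moments. It is admissible for large $k$.

The perturbation preserves the oracle set, because

$$
\phi+\delta-s=(\phi-s)(1-\chi+\chi K_m)
$$

is nonnegative on $[-z,z]$ and nonpositive outside. It follows that

$$
\Gamma_k(x)-s\int c_k\le\int c_k(q-s)\le\int_{-z}^z(\phi+\delta-s)+\|r_k\|_\infty .
$$

Hence $D_k(x)\ge-\int_{-z}^z\delta-o(1/k)$.

The function $A=\chi(\phi-s)$ vanishes near zero and satisfies $A(z)=0$ and $A'(z)=-zs$. Integration by parts gives

$$
\int_0^zA(u)\cos\{j\omega(u-z)\}\,du=-\frac{zs}{j^2\omega^2}+O(\omega^{-3}).
$$

Therefore

$$
\liminf_k kD_k(x)\ge\frac{2zs}{(1+\varepsilon)^2}\sum_{j=1}^m\frac{1-j/m}{j^2}.
$$

The left side does not depend on $m$ or $\varepsilon$, so it is at least $2zs\,\pi^2/6$. Fatou's lemma with (7) and (8) gives $\liminf_k k(L_k-L_0)\ge L_0\pi^2/6$.

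**Upper bound.** Let $1/t_k$ be a subgradient at $\tau$ of the convex function $L_k(\cdot)$. We have $L_k(0)=0$ and $L_0(\cdot)\le L_k(\cdot)\le L^\dagger(\cdot)$, so $t_k$ stays in a compact subset of $(0,\infty)$.

Every rule of finite length satisfies $\ell(c)\ge L_k+\{V(c)-\tau\}/t_k$. Combine this with (5) at $t'=t_k$, whose minimum is at most $t_kL_0-\tau$. We obtain

$$
t_k(L_k-L_0)\le E\int|c-1_{[-z_k,z_k]}|\,|\phi-s_k|\,du+\{Ec-V(c)\},
\tag{9}
$$

where $s_k(x)$ and $z_k(x)$ are defined with $t_k$ in place of $t$.

Fix $\varepsilon\in(0,1)$, and set $\omega=(1-\varepsilon)\sqrt{2k}$ and $h=2\pi/\omega$. Take $b=0$ when $z_k=0$. Otherwise put

$$
b(u)=
\begin{cases}
\frac12\bigl\{H\bigl(\frac{z_k-u}h\bigr)+H\bigl(\frac{z_k+u}h\bigr)\bigr\},&z_k\ge h^{1/4},\\[4pt]
\frac14\bigl\{1+H\bigl(\frac{z_k-u}{2h}\bigr)\bigr\}\bigl\{1+H\bigl(\frac{z_k+u}{2h}\bigr)\bigr\},&0<z_k<h^{1/4}.
\end{cases}
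$$

In each case $b$ has exponential type at most $\omega$. Its $L^1$ norm is bounded uniformly in $x$ and $k$, by Lemma S4 and the lower bound on $\sigma$. Lemma S4 also gives $-h^{9/4}\le b\le1$. Use the rule $c=\max(b,0)$ in (9).

For admissible $q$, we have $|q-\phi|\le\phi/\eta$, and $q-\phi$ integrates every element of $\mathcal P_k$ to zero. Lemma S3 then gives

$$
Ec-V(c)\le2h^{9/4}+O(\sqrt k\,e^{-C'k})=o(h^2).
$$

When $z_k\ge h^{1/4}$,

$$
|c-1_{[-z_k,z_k]}|\le\tfrac12e\{(z_k-u)/h\}+\tfrac12e\{(z_k+u)/h\}
$$

almost everywhere. The inner integral in (9) is therefore at most

$$
h^2\int e(v)\,\frac{|\phi(z_k+hv)-\phi(z_k)|}{h}\,dv .
\tag{10}
$$

When $0<z_k<h^{1/4}$, the same bound holds with $2h$ in place of $h$. When $z_k=0$, the inner integral is zero. Since $\phi$ is Lipschitz, all these bounds are $O(h^2)$ uniformly in $x$. Thus (9) shows that $L_k\to L_0$ at every level in $(0,1)$.

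The function $t'\mapsto P(f\ge t')$ is continuous, and strictly decreasing where it is positive. So $L_0(\cdot)$ is differentiable at $\tau$, with derivative $1/t$. Convergence of the convex functions $L_k(\cdot)$ now implies $t_k\to t$, and hence $z_k(x)\to z(x)$.

If $z(x)>0$, Lemma S4 shows that (10) divided by $h^2$ tends to $|\phi'(z)|/6=zs/6$. If $z(x)=0$, the inner integral divided by $h^2$ tends to zero, since $\phi'(0)=0$. Dominated convergence, (7) and (9) give

$$
\limsup_k\frac{L_k-L_0}{h^2}\le\frac{E(zs)}{6t}=\frac{L_0}{12}.
$$

Finally, $h^2=2\pi^2/\{(1-\varepsilon)^2k\}$. Letting $\varepsilon\downarrow0$ gives $\limsup_k k(L_k-L_0)\le L_0\pi^2/6$. ∎

### S9 Proof of Proposition 3.6

Put $z=L_0/(2\sigma)$ and $z_k=q_k/\sigma$. By Lemma S1 and (4), the limiting interval $[-z_k,z_k]$ has $V\ge\tau$. In particular, $z_k\ge z$. Suppose $\sqrt k(z_k-z)\to0$ along a subsequence. Along it, the coverage under $P$ is $\tau+o(k^{-1/2})$.

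Choose $\epsilon>0$ such that the set $\mathcal A=\{x:p(x)\le1-2\epsilon,\ p(x)/\eta\ge1+2\epsilon\}$ has positive probability. Take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ near $z$. By Lemma S2, there is $r_k$ with $\|r_k\|_\infty=o(1/k)$ such that

$$
q(u)=\phi(u)\bigl[1+\epsilon\chi(u)\sin\{2\sqrt k(u-z_k)\}-r_k(u)\bigr]
$$

is admissible on $\mathcal A$ for large $k$. Use $q$ on $\mathcal A$ and $\phi$ elsewhere. Integration by parts shows that this lowers the coverage of the interval by

$$
\frac{P(X\in\mathcal A)\,\epsilon\,\phi(z)}{2\sqrt k}+o(k^{-1/2}).
$$

The coverage then falls below $\tau$, contradicting $V\ge\tau$. ∎
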